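\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\med}{med}

\title{Seats and Signs: \\ When Symmetry Metrics Accuse the Wrong Party in a Random Political Geography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mean-Median Difference (MM) and Partisan Bias (PB) are known to miss some partisan gerrymanders, and in examples they blame the wrong party. We prove that this reversal is systematic in a random model of political geography. In the model, turnout is equal, districts contain many precincts, and each precinct's vote share is a regional effect plus independent local noise. If regional effects are present, districts nest inside regions that hold boundedly many districts.

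A mapmaker is given any $N$ plans with $n$ districts, drawn without partisan data and no two nearly identical, and picks one that wins her party the most seats. Here $N$ ranges from a large constant to $e^{cn}$. We show that, with high probability, MM and PB rank her plan as less favorable to her party than all but a vanishing fraction of the others. This holds (i) when regional effects are normal or absent and the minority party expects less than $p^*\approx 25.75\%$ of the seats; (ii) for a broad class of regional distributions, under a margin condition that competitive states can meet; and (iii) for least-change plans at every nonzero margin. The constant $p^*$ does not depend on the shapes of the districts and cannot be increased. We deduce that ensemble outlier tests based on MM or PB reverse in the same way in cases (i) and (ii), provided the ensemble rarely produces near-duplicates. In contrast, when regional effects are symmetric, measuring symmetry at the observed vote share ranks the gerrymander on the correct side.
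\end{abstract}

\section{Introduction}

A signed gerrymandering metric makes two claims about a map: that one party has an advantage, and which party that is. The Mean-Median Difference \cite{MB} and Partisan Bias \cite{GK,KKR} are among the most widely reported metrics of this kind. Both describe what a map would do in a hypothetical tied election. A mapmaker who wants seats, however, optimizes for the election she expects to have.

DeFord and Veomett \cite{DV} studied the consequences of this mismatch. They determined the values that MM and PB can take at each vote share and seat share when district results may be chosen freely. They then searched for extreme plans on 18 real maps, and found that extreme seat counts did not come with extreme metric values. For Oklahoma's congressional map they saw something stronger: as a party's seat count went up, the average values of both metrics moved against that party.

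Their bounds describe what the metrics can do, and their experiments describe what happened in six states. This leaves open what the metrics typically do to a gerrymander. The answer matters in practice. If the metrics are merely noisy, or are shifted by a state's geography, one can hope to repair them by comparing a plan with a neutral ensemble. If gerrymandering itself pushes them in the wrong direction, that comparison will produce confident and false conclusions. We give a model, and explicit conditions within it, in which the second alternative holds.

\subsection{Contributions}

All of our results concern the model of Section \ref{sec:definitions}: equal turnout, large districts, independent precinct noise, and optional regional effects on regions of bounded size that districts do not cross. The mapmaker chooses from a large menu of plans, of size at most $e^{cn}$, that is fixed independently of the votes.

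Theorem \ref{thm:main} gives three conditions under which a seat-maximizing plan is an MM and PB outlier in the direction of the \emph{other} party. Under the first two, we assume only that the plans are not near-duplicates. In particular, we need no information about compactness, or about the mixing of the algorithm that produced them. Theorem \ref{thm:sharp} shows that the threshold in the first condition is sharp. Corollary \ref{cor:ensemble} transfers the reversal to ensemble outlier tests. Theorem \ref{thm:repair} shows that, for symmetric regional effects, a different symmetry score points the right way at every vote share.

The proofs have two main ingredients. The first is a covariance inequality: for \emph{every} pair of distinct plans on the menu, the difference in seats is negatively correlated with the difference in the district count that governs the metric. The second is a comparison argument which turns this statement about pairs into a statement about the best plan on an exponentially large menu.

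Section \ref{sec:background} reviews earlier work, and Section \ref{sec:definitions} sets up the model. The results are stated and discussed in Section \ref{sec:signs}, and proved in Appendix \ref{sec:proofs}.

\section{Motivation and Background}\label{sec:background}

\subsection{Known Sign Errors}

As in \cite{DDD,DV}, we take a partisan gerrymander to be a plan chosen to win as many districts as possible. The closest precedent for our result is the \emph{Utah paradox} of DeFord et al.\ \cite{DDD}. They proved that, with four districts, sign errors are forced when the leading party has more than 75\% of the vote, and already from 62.5\% if its support is sufficiently uniform. They also found many sign errors in ensembles for three states. The bounds of \cite{DV} show forced signs for any number of districts, again at vote shares above 75\%.

The remaining evidence that we know of is empirical. King et al.\ \cite{Utah} found MM and PB to be negatively correlated with Republican advantage in a Utah ensemble. Ratliff, Somersille and Veomett \cite{RSV} found that MM fails to separate extreme plans from ordinary ones, even within an ensemble. Ramsay \cite{Ramsay} found that symmetry measures conflict with seat-based measures most often in states dominated by one party. Grofman and King \cite{GK} proposed symmetry only for potentially competitive jurisdictions, so it is natural to ask whether competitiveness removes the problem.

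Randomly placed voters were used by Alexeev and Mixon \cite{AM} to study how many seats compact districts can deliver. We are not aware of an earlier theorem that determines the direction in which MM or PB typically moves when a plan is selected for its seats.

\subsection{A Motivating Example}

In Table \ref{tab:example}, party $A$ has 45\% of the vote. It gains a seat by redrawing districts 3, 4 and 5 so as to collect its strongest precincts in one of them. The other two then fall below the statewide mean, and both metrics report that party $A$ has been harmed.

\begin{table}[h]
\centering
\begin{tabular}{|c|ccccc|c|c|c|}\hline
District & 1 & 2 & 3 & 4 & 5 & Seats & MM & PB\\ \hline\hline
Plan 1 & 42\% & 43\% & 46\% & 47\% & 47\% & 0 & $0.01$ & $0.1$\\ \hline
Plan 2 & 42\% & 43\% & 44\% & 44\% & 52\% & 1 & $-0.01$ & $-0.3$\\ \hline
\end{tabular}
\caption{A gain in seats that lowers both metrics.}\label{tab:example}
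\end{table}

There is a competing effect: a newly won district lies above the mean, and it may not have done so before. Our results identify conditions under which the first effect outweighs the second.

\section{Definitions and other Established Facts}\label{sec:definitions}

\begin{Definition}
Let $V_1,\dots,V_n$ be party $A$'s district vote shares, with mean $\overline V$. The \emph{seat share} is $S=\frac1n\#\{i:V_i>\frac12\}$, and
\[
MM=\operatorname{median}\{V_i\}-\overline V,\qquad
PB=\frac{\#\{i:V_i>\overline V\}-\#\{i:V_i<\overline V\}}{2n}.
\]
\end{Definition}

These are the conventions of \cite{DV}. Larger values are meant to favor party $A$.

\subsection{The Random Geography}

We fix the distributions of two random variables. The \emph{local noise} $\xi$ is bounded, has a bounded density, and has mean 0 and variance 1. The \emph{regional effect} $a$ has mean 0, and $\E e^{\lambda|a|}<\infty$ for some $\lambda>0$.

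\begin{Definition}\label{def:model}
A state has $nm$ precincts of equal turnout, divided into regions. A \emph{plan} is a partition of the precincts into $n$ districts of $m$ precincts, each contained in one region. If $a\equiv0$, the whole state is one region. Otherwise, each region holds at most $L$ districts. Party $A$'s vote share in precinct $i$ of region $j$ is
\[
V+\sigma\,(a_j+\sqrt m\,\xi_i),
\]
where $\sigma>0$ and the $a_j$ and $\xi_i$ are independent copies of $a$ and $\xi$.
\end{Definition}

A district $D$ in region $j$ then has vote share $V+\sigma X_D$, where
\[
X_D=a_j+Z_D,\qquad Z_D=m^{-1/2}\sum_{i\in D}\xi_i .
\]
Thus $\sigma$ is the standard deviation of a district's vote share within its region. Party $A$ wins $D$ exactly when $X_D$ exceeds
\[
t=\frac{1/2-V}{\sigma}.
\]
The parameters $V$ and $\sigma$ affect $S$, $PB$ and $MM/\sigma$ only through $t$, which we hold fixed. We do not truncate vote shares to $[0,1]$. If $a$ is bounded, they lie there once $\sigma\sqrt m$ is small.

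Let $Z$ be a standard normal variable independent of $a$, with density $\phi$ and distribution function $\Phi$. Each metric has a \emph{reference level} $s$. For PB we set $s=0$, and for MM we let $s$ be the median of $a+Z$. The \emph{margin} is $\delta=|t-s|$. When $a$ is symmetric, $\delta=|V-\frac12|/\sigma$ for both metrics.

\subsection{Menus of Plans}

The \emph{overlap} of two districts is $\rho_{DD'}=|D\cap D'|/m$. For plans $P$ and $Q$, let
\[
d(P,Q)=\frac1n\sum_{D\in P,\,D'\in Q}\rho_{DD'}(1-\rho_{DD'}).
\]
This is a normalization of Mirkin's distance between partitions. It is the probability that $Q$ separates two precincts drawn independently from a random district of $P$.

\begin{Definition}
A \emph{menu} is a set of plans that does not depend on the votes. It is \emph{$d$-separated} if $d(P,Q)\ge d$ for all distinct $P,Q$ on the menu. It is \emph{$\theta$-least-change} if, for all $P,Q$ on the menu, every district of $P$ has overlap at least $1-\theta$ with some district of $Q$.
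\end{Definition}

Contiguity and compactness may be imposed on the plans of a menu in any way one likes.

\subsection{Facts from Probability}\label{sec:facts}

Let $G$ and $G'$ be centered Gaussian vectors with $N\geq 2$ coordinates. We use the following results; see \cite[Chapter 13]{BLM} and \cite[Section XV.5]{Feller}.
\begin{itemize}
\item \emph{Sudakov--Fernique.} If $\Var(G'_i-G'_j)\le\Var(G_i-G_j)$ for all $i,j$, then $\E\max G'_i\le\E\max G_i$.
\item \emph{Sudakov minoration.} If $\Var(G_i-G_j)\ge v$ for all $i\ne j$, then $\E\max G_i\ge c_*\sqrt{v\log N}$, where $c_*>0$ is absolute.
\item \emph{Local limit theorem.} The density of $Z_D$ converges uniformly to $\phi$ as $m\to\infty$.
\end{itemize}
We also use the standard inequalities of Hoeffding, Bernstein and McDiarmid \cite{BLM}, and symmetrization and L\'evy's maximal inequality \cite{LT}.

\section{Signs}\label{sec:signs}

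Let $z^*\approx0.651$ be the unique positive solution of $\pi\Phi(-z)=e^{-z^2/2}$, and let
\[
p^*=\Phi(-z^*)\approx0.2575 .
\]
For a menu of $N$ plans we write $\ell=\sqrt{(\log N)/n}$.

\subsection{Signs: The Reversal}

\begin{Theorem}\label{thm:main}
Fix the distributions of $\xi$ and $a$, the number $t$, and a metric $M\in\{PB,\,MM/\sigma\}$. There are $m_0$ and $\theta>0$ such that, for every $d>0$ and $L$, there are $c>0$ and $N_0$ with the following property.

Let $m\ge m_0$ and $N_0\le N\le e^{cn}$, and take any $d$-separated menu of $N$ plans. Suppose that one of these conditions holds.
\begin{enumerate}
\item[(i)] The regional effect is normal with variance $\tau^2\ge0$, and
\[
p:=\Phi\big(-|t|/\sqrt{1+\tau^2}\big)<p^*.
\]
\item[(ii)] The regional effect has a bounded density $h$. Either $\log h$ is $b$-Lipschitz on $\mathbb R$ and $\delta\ge1+b$, or $\delta^2h(x)\ge9\sup h$ for all $x$ between $s$ and $t$.
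\item[(iii)] The margin $\delta$ is positive and the menu is $\theta$-least-change.
\end{enumerate}
Then, with probability at least $1-N^{-c}$, the menu contains a set of at least $N-N^{1-c}$ \emph{typical} plans such that, for every typical $Q$ and every $P$ on the menu with $S(P)\ge\max S-c\ell$,
\begin{equation}\label{eq:main}
S(P)\ge S(Q)+c\ell\qquad\text{and}\qquad M(P)\le M(Q)-c\ell .
\end{equation}
If $\xi$ and $a$ are symmetric, then on the same event every such $P$ has $M(P)<0$.
\end{Theorem}

In (i), $p$ is the minority party's expected seat share under any fixed plan, in the limit $m\to\infty$. The hypotheses are unchanged when the parties are exchanged, so the theorem applies both to a minority and to a majority mapmaker. When $N$ is exponential in $n$, the plan $P$ gains a fixed fraction of the legislature, and the metric moves a fixed amount the wrong way.

\subsection{Signs: Sharpness}

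\begin{Theorem}\label{thm:sharp}
Suppose that $a\equiv0$ and $p=\Phi(-|t|)>p^*$. There are $\rho_0,c>0$ and $m_0,N_0$ with the following property. Let $m\ge m_0$ and $N_0\le N\le e^{cn}$, and take a menu of $N$ plans in which districts of distinct plans have overlap at most $\rho_0$. Then conclusion \eqref{eq:main} of Theorem \ref{thm:main} holds for both metrics, with its second inequality replaced by $M(P)\ge M(Q)+c\ell$.
\end{Theorem}

Such menus exist with contiguous districts. Take an $m\times m$ grid with $n=m=q^N$ and $q$ large, and let the $i$th plan be the regular tiling by $q^i\times q^{N-i}$ rectangles. All overlaps are at most $1/q$. So $p^*$ is the largest constant for which part (i) of Theorem \ref{thm:main} is true.

\subsection{Signs: Ensemble Analysis}

An \emph{ensemble} is a probability distribution $\Pi$ on plans that does not depend on the votes. Given the votes, we order plans by seats, break ties at random, and consider the top $1/N$ of the ensemble's mass.

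\begin{Corollary}\label{cor:ensemble}
Assume (i) or (ii), and let $m\ge m_0$. For every $d>0$ and $L$ there are $c>0$ and $N_0$ such that the following holds for $N_0\le N\le e^{cn}$. Suppose that two independent samples from $\Pi$ are at distance less than $d$ with probability at most $N^{-3}$. Draw the votes, and then draw $P$ from the top $1/N$ of $\Pi$. With probability at least $1-N^{-c}$,
\[
\Pi\{Q:M(Q)\le M(P)\}\le N^{-c}.
\]
The hypothesis on $\Pi$ holds for all $N\le e^{\omega n/6}$, with $d=d(m,\Delta,\omega)>0$, if districts are connected in a graph of maximum degree $\Delta$ and no plan has probability above $e^{-\omega n}$, where $\omega>0$.
\end{Corollary}

For fixed $m$, the last condition covers the uniform distribution on any exponentially large family of contiguous plans on a graph of bounded degree. It also covers the spanning tree distribution on plans nested in regions of at most $L$ districts, provided a fixed fraction of the regions can be districted in more than one way. Indeed, that distribution is a product over regions. For these ensembles, a one-sided outlier test on MM or PB can attribute a gerrymander to the wrong party at a significance level that is exponentially small in $n$.

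\subsection{Signs: Symmetry at the Observed Vote Share}

Let $\gamma$ be a plan's seats-votes curve under uniform partisan swing. Katz, King and Rosenblatt \cite{KKR} measure asymmetry at vote share $v$ by
\[
\beta(v)=\tfrac12\big(\gamma(v)+\gamma(1-v)-1\big).
\]
Apart from ties, $PB=\beta(\frac12)$. Evaluating at $v=\overline V$ gives a different outcome.

\begin{Theorem}\label{thm:repair}
Suppose that $a$ is symmetric, and fix any $t$, $L$ and $d>0$. There are $c>0$ and $m_0,N_0$ such that, for $m\ge m_0$, $N_0\le N\le e^{cn}$ and every $d$-separated menu of $N$ plans, conclusion \eqref{eq:main} of Theorem \ref{thm:main} holds with its second inequality replaced by
\[
\beta_P(\overline V)\ge\beta_Q(\overline V)+c\ell .
\]
\end{Theorem}

\subsection{Signs: Discussion}

The mapmaker in Theorem \ref{thm:main} makes no attempt to game the metrics. She looks only at seats, and every near-optimal choice is reversed. Theorem \ref{thm:repair} concerns the same mapmaker, so it does not conflict with the finding of \cite{DDD} that symmetry scores can be gamed deliberately.

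Competitiveness is not a safeguard in this model. If $a$ is logistic with scale 4, then $\log h$ is $\frac14$-Lipschitz, and condition (ii) asks only that $|V-\frac12|\ge1.25\,\sigma$. At that margin the minority party expects more than 40\% of the seats. The relevant comparison is between the margin and the amount by which redrawing can move a district. Condition (iii) is the extreme case, since least-change plans move districts very little.

Finally, the reversal does not require a strong correlation. Suppose $a\equiv0$ and $t=1.5$. In the limit of large districts and small overlaps, Lemma \ref{lem:overlap} gives a correlation of about $-0.28$ between the difference in seats and the difference in the number of districts above $V$. So widely overlapping metric ranges, like those plotted in \cite{DV}, are compatible with a systematic reversal in the tail.

\section{Conclusion}

Under the conditions of Theorem \ref{thm:main}, selecting a plan for its seats drives MM and PB toward the other party, and comparison with the remaining plans presents this error as strong evidence. For normal regional effects, the threshold below which this happens for every separated menu of the sizes we allow is a minority seat share of $p^*\approx25.75\%$.

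These are asymptotic results about a model, and we have not made $c$, $m_0$ or $N_0$ explicit. They do not cover unequal turnout, spatial correlation that cuts across districts, or a search over all legal plans. In particular, they offer an explanation of the Oklahoma and Utah observations without proving anything about those states. They do suggest a simple precaution. Before an MM or PB outlier is attributed to a party, one should check that the metric rises with that party's seats in the ensemble being used.

\appendix
\section{Proofs}\label{sec:proofs}

Write $\mathbf a=(a_j)$, and let $\one_u$ be the indicator function of $(u,\infty)$. For a bounded measurable $f$, set
\[
F_P[f]=\sum_{D\in P}\big(f(X_D)-\E[f(X_D)\mid\mathbf a]\big),\qquad T_P(u)=F_P[\one_u].
\]
Given $\mathbf a$, this is a sum of $n$ independent centered terms. Every plan has the same number of districts in each region, so
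\begin{equation}\label{eq:count}
\#\{D\in P:X_D>u\}=\mu(u)+T_P(u),
\end{equation}
where $\mu$ depends on $\mathbf a$ but not on $P$. The mean $\overline X$ of the $X_D$ is also the same for all plans.

For PB let $s_m=0$, and for MM let $s_m$ be a median of $X_D$. By the local limit theorem, the density of $X_D$ converges uniformly to the positive continuous density of $a+Z$. Hence $s_m\to s$. We take $m_0$ so large that, for $m\ge m_0$, the density of $Z_D$ is at most 1 and the density of $X_D$ is at least some $c_0>0$ on $[s_m-1,s_m+1]$. In particular, $\mu$ is nonincreasing and $n$-Lipschitz.

\subsection{Two Plans}

For two districts $D,D'$ in one region with overlap $\rho$, define
\[
C_{f,g}(\rho)=\E\Cov\big(f(X_D),g(X_{D'})\mid\mathbf a\big),\qquad
\psi_{f,g}(\rho)=\rho\,C_{f,g}(1)-C_{f,g}(\rho).
\]
A superscript $\infty$ means that $(Z_D,Z_{D'})$ is replaced by a standard normal pair $(Z,Z_\rho)$ with correlation $\rho\in[0,1]$. Sums over $D,D'$ run over $D\in P$ and $D'\in Q$. Note that $\sum_{D'}\rho_{DD'}=1$ for each $D$.

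\begin{Lemma}\label{lem:overlap}
For any plans $P$ and $Q$,
\[
\Cov\big(F_P[f]-F_Q[f],\,F_P[g]-F_Q[g]\big)=2\sum_{D,D'}\psi_{f,g}(\rho_{DD'}).
\]
\end{Lemma}

\begin{proof}
Disjoint districts are independent given $\mathbf a$. So each of the two cross terms equals $\sum C_{f,g}(\rho_{DD'})$, and each of the two diagonal terms equals $nC_{f,g}(1)=\sum\rho_{DD'}C_{f,g}(1)$.
\end{proof}

For $f=\one_t$ and $g=\one_u$, put
\[
J(\rho)=\Pr\big(X_D>\max(t,u),\ X_{D'}\le\min(t,u)\big).
\]
The pair $(X_D,X_{D'})$ is exchangeable given $\mathbf a$, and $J(1)=0$. Therefore
\begin{equation}\label{eq:J}
C_{f,g}(\rho)=J(0)-J(\rho),\qquad\psi_{f,g}(\rho)=J(\rho)-(1-\rho)J(0).
\end{equation}
The difference $Z_D-Z_{D'}$ is $m^{-1/2}$ times a sum of $2(1-\rho)m$ independent, bounded, centered variables. Its fourth moment is thus at most $K(1-\rho)^2$, where $K\geq 12$ depends only on $\xi$. So for $u\ne t$,
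\begin{equation}\label{eq:fourth}
J(\rho)\le K(1-\rho)^2/|t-u|^4 .
\end{equation}
Both \eqref{eq:J} and \eqref{eq:fourth} also hold in the normal case.

\begin{Lemma}\label{lem:sign}
There are $\theta,\kappa_0>0$, depending only on $t$, $s$ and the law of $a$, such that under any of (i), (ii) and (iii), all plans $P,Q$ on the menu satisfy
\[
\sum_{D,D'}\psi^\infty_{\one_t,\one_s}(\rho_{DD'})\le-\kappa_0\,n\,d(P,Q).
\]
\end{Lemma}

\begin{proof}
We drop subscripts and superscripts. In all three cases $\delta>0$. Let $k(\rho)$ be the joint density of $(a+Z,a+Z_\rho)$ at $(t,s)$. It is positive and continuous on $[0,1)$. Plackett's identity \cite{Plackett} says that the $\rho$-derivative of $\Pr(Z>x,Z_\rho>y)$ is the joint density at $(x,y)$. Averaging over $a$ gives $J(\rho)=\int_\rho^1k$.

In Cases 1 and 2 we will show that
\begin{equation}\label{eq:key}
J(\rho)<(1-\rho)k(\rho)\qquad\text{for }0\le\rho<1 .
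\end{equation}
This suffices. Indeed, \eqref{eq:key} says that $\bar k(\rho)=J(\rho)/(1-\rho)$ has negative derivative on $[0,1)$, and \eqref{eq:fourth} gives $\bar k(1^-)=0$. So $(\bar k(0)-\bar k(\rho))/\rho$ extends to a positive continuous function on $[0,1]$. If $\kappa_0$ is its minimum, then
\[
\psi(\rho)=(1-\rho)(\bar k(\rho)-\bar k(0))\le-\kappa_0\rho(1-\rho).
\]

\noindent\underline{Case 1:} Condition (i).

Here $s=0$. Let $z=|t|/\sqrt{1+\tau^2}$, and let $r=(\tau^2+\rho)/(\tau^2+1)$ be the correlation of $a+Z$ and $a+Z_\rho$. Define
\[
k_0(x)=\frac{1}{2\pi\sqrt{1-x^2}}\exp\Big(-\frac{z^2}{2(1-x^2)}\Big),\qquad
H(r)=\int_r^1k_0-(1-r)k_0(r).
\]
Then $k(\rho)=k_0(r)/(1+\tau^2)$, and so $J(\rho)-(1-\rho)k(\rho)=H(r)$.

With $y=1/(1-x^2)$, the function $k_0$ is proportional to $y^{1/2}e^{-z^2y/2}$. Thus $k_0$ first increases, on a possibly empty interval, and then strictly decreases to 0. Since $H'(r)=-(1-r)k_0'(r)$, the function $H$ first decreases and then strictly increases to $H(1^-)=0$. It is therefore negative on all of $[0,1)$ as soon as $H(0)<0$. Now
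\begin{equation}\label{eq:H0}
H(0)=\frac{\Phi(-z)}2-\frac{e^{-z^2/2}}{2\pi}.
\end{equation}
The function $\Phi(-z)e^{z^2/2}=\int_0^\infty e^{-zx}\phi(x)\,dx$ strictly decreases from $\frac12$ to 0. So $H(0)$ is negative for $z>z^*$ and positive for $z<z^*$. This proves \eqref{eq:key}.

\medskip
\noindent\underline{Case 2:} Condition (ii).

Let $U=a+(Z+Z_\rho)/2$ and $W=(Z-Z_\rho)/2$. These are independent. The variable $W$ is normal with variance $w=(1-\rho)/2$; call its density $\phi_w$. The density $h_\rho$ of $U$ is the convolution of $h$ with a centered normal density of variance at most 1. With $x_0=(s+t)/2$,
\[
J(\rho)=\Pr\big(W>\delta/2+|U-x_0|\big),\qquad
(1-\rho)k(\rho)=w\,h_\rho(x_0)\,\phi_w(\delta/2).
\]
Suppose that $h_\rho(x_0+x)\le Re^{b|x|}h_\rho(x_0)$ for all $x$. Then
\[
J(\rho)\le R\,h_\rho(x_0)\int_0^\infty2ye^{by}\phi_w(\delta/2+y)\,dy .
\]
Substituting $y=\sqrt w\,x$ and using $w\le\frac12$, we get
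\[
\frac{J(\rho)}{(1-\rho)k(\rho)}\le2R\,I\Big(\frac{\delta}{2\sqrt w}-b\sqrt w\Big)\le2R\,I\Big(\frac{\delta-b}{\sqrt2}\Big),
\]
where $I(v)=\int_0^\infty xe^{-vx-x^2/2}\,dx=1-v\Phi(-v)/\phi(v)$ is decreasing.

If $\log h$ is $b$-Lipschitz, then so is $\log h_\rho$, and we may take $R=1$. The ratio is at most $2I(1/\sqrt2)<0.91$.

Under the other alternative $\delta\ge3$, and
\[
h_\rho(x_0)\ge9\delta^{-2}\Pr(|Z|\le\tfrac32)\sup h\ge7\delta^{-2}\sup h .
\]
So we may take $b=0$ and $R=\delta^2/7$. Since $I(v)<v^{-2}$, the ratio is less than $4/7$.

\medskip
\noindent\underline{Case 3:} Condition (iii).

There is $c_1>0$ with $C(\rho)=\int_0^\rho k\ge c_1\rho$ on $[0,1]$. Take $\theta=c_1\delta^4/(2K)$. Fix $D\in P$, and let $\rho_1\ge1-\theta$ be its largest overlap with a district of $Q$. By \eqref{eq:J} and \eqref{eq:fourth},
\[
\sum_{D'}\psi(\rho_{DD'})=C(1)-\sum_{D'}C(\rho_{DD'})\le J(\rho_1)-c_1(1-\rho_1)\le-\frac{c_1}2(1-\rho_1).
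\]
Also $\sum_{D'}\rho_{DD'}(1-\rho_{DD'})\le1-\rho_1^2\le2(1-\rho_1)$. Summing over $D$ gives the claim with $\kappa_0=c_1/4$.
\end{proof}

We next return to finite $m$. There can be $nm$ overlapping pairs of districts, so the error for each pair must be proportional to its overlap.

\begin{Lemma}\label{lem:clt}
Let $u_m\to u$. There is a sequence $\eps_m\to0$ such that
\[
\big|\psi_{\one_t,\one_{u_m}}(\rho)-\psi^\infty_{\one_t,\one_u}(\rho)\big|\le\eps_m\rho\qquad\text{for }\rho\in\{0,\tfrac1m,\dots,1\}.
\]
If $u\ne t$, the right side can be replaced by $\eps_m\rho(1-\rho)$.
\end{Lemma}

\begin{proof}
Condition on $a$. Let $Y$ be the part of $Z_D$ that comes from $D\cap D'$, and put $\bar f(y)=\E f(a+y+Z_D-Y)$. The conditional covariance in $C_{f,g}(\rho)$ equals $\Cov(\bar f(Y),\bar g(Y))$.

Consider the Hoeffding decomposition of the symmetric function $f(X_D)$. Conditioning on $\rho m$ of the $m$ variables keeps a fraction $\binom{\rho m}{j}/\binom mj\le\rho$ of the variance in degree $j\ge1$. Hence $\Var\bar f(Y)\le\rho\Var f(X_D)$, as in \cite{DKS}. By Cauchy--Schwarz,
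\begin{equation}\label{eq:dks}
|C_{f,g}(\rho)|\le\rho\,\big(\E f(X_D)^2\,\E g(X_D)^2\big)^{1/2}.
\end{equation}
The same bound holds for $C^\infty$, by taking $\xi$ normal.

Now let $f$ and $g$ be bounded, with four bounded derivatives. We replace the $\xi_i$ by standard normals one at a time. By Taylor's theorem, each replacement changes the expectation of a function with bounded third derivative by $O(m^{-3/2})$. Replacing the variables outside $D\cap D'$ changes $\bar f'$ and $\bar g'$ uniformly by $O(m^{-1/2})$. A function of $Y$ with Lipschitz constant $l$ has variance at most $l^2\rho$, so the covariance changes by $O(\rho m^{-1/2})$. Replacing the $\rho m$ summands of $Y$ then changes $\E\bar f\bar g$, $\E\bar f$ and $\E\bar g$ by $O(\rho m^{-1/2})$. These bounds are uniform in $a$, so $|C_{f,g}(\rho)-C^\infty_{f,g}(\rho)|=O(\rho m^{-1/2})$.

Choose smooth $[0,1]$-valued functions $f$ and $g$ that agree with $\one_t$ and $\one_u$ except within $\eta$ of the jump. Since the densities are at most 1, \eqref{eq:dks} shows that the smoothing costs $O(\rho\sqrt\eta)$ once $|u_m-u|\le\eta$. Letting $m\to\infty$ and then $\eta\to0$, we obtain positive numbers $e_m\to0$ with
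\[
|C_{\one_t,\one_{u_m}}(\rho)-C^\infty_{\one_t,\one_u}(\rho)|\le e_m\rho .
\]
So the two functions $\psi$ differ by at most $2e_m\rho$, which is the first claim.

Suppose $u\ne t$. If $1-\rho\ge\sqrt{e_m}$, then $2e_m\rho\le2\sqrt{e_m}\,\rho(1-\rho)$. Otherwise we use \eqref{eq:J}, \eqref{eq:fourth} and $J(0)=C(1)$. They bound the difference by $O((1-\rho)^2)+e_m(1-\rho)$, which is $O(\sqrt{e_m})\,\rho(1-\rho)$ for large $m$.
\end{proof}

Combining Lemmas \ref{lem:overlap}--\ref{lem:clt} and enlarging $m_0$, we find that under the hypotheses of Theorem \ref{thm:main},
\begin{equation}\label{eq:pair}
\Cov\big(T_P(t)-T_Q(t),\ T_P(s_m)-T_Q(s_m)\big)\le-\kappa_0\,n\,d(P,Q).
\end{equation}
Neither $m_0$ nor $\kappa_0$ depends on $d$ or $L$.

\subsection{Many Plans}

Put $\Lambda=n\ell=\sqrt{n\log N}$. We say that an event holds \emph{with high probability} if there are $c>0$ and $N_0$ such that it has probability at least $1-N^{-c}$ whenever $N_0\le N\le e^{cn}$. These constants may depend on the fixed parameters, but not on $n$, $m\ge m_0$, or the menu. Since $\ell\le\sqrt c$, we may assume that $\ell$ is smaller than any given constant.

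The next lemma uses the smooth-maximum interpolation of \cite{Ch05,CCK}. As in \cite{NPV}, a random matrix takes the place of the covariance. We build that matrix by resampling one variable at a time, in the manner of \cite{Ch08}.

\begin{Lemma}\label{lem:compare}
Let $f=b_1\one_t+b_2\one_u$ with $|b_1|,|b_2|\le2$. Let $G$ be a centered Gaussian vector with the same covariance as $(F_P[f])_P$. For each $\eps>0$, with high probability,
\[
\big|\max_PF_P[f]-\E\max_PG_P\big|\le\eps\Lambda .
\]
The constants do not depend on $u$.
\end{Lemma}

\begin{proof}
We prove the bound with $6\eps$ in place of $\eps$.

\medskip
\noindent\underline{Step 1:} Smoothing.

Let $\tilde f$ be the convolution of $f$ with a smooth probability density supported on $[-\eta,\eta]$. Given $\mathbf a$, the sum $F_P[f-\tilde f]$ has bounded independent terms and variance $O(\eta n)$. Choose $\eta$ small in terms of $\eps$. For small $\ell$, Bernstein's inequality gives $\Pr(|F_P[f-\tilde f]|>\eps\Lambda)\le2N^{-2}$. So smoothing changes the maximum by at most $\eps\Lambda$ with high probability.

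Realize the Gaussian vectors for $f$ and $\tilde f$ jointly, with the covariance of $(F[f],F[\tilde f])$. Their coordinates differ by Gaussians of variance $O(\eta n)$. So their expected maxima differ by $O(\sqrt\eta\,\Lambda)\le\eps\Lambda$.

From now on $F=F[\tilde f]$, its covariance matrix is $\Sigma$, and $G$ is a centered Gaussian vector with covariance $\Sigma$, independent of the votes. Implied constants may depend on $\eta$.

\medskip
\noindent\underline{Step 2:} Fixing the regional effects.

Let $\Sigma^{\mathbf a}$ be the covariance of $F$ given $\mathbf a$. If $a\equiv0$, it equals $\Sigma$. Otherwise $\Sigma^{\mathbf a}_{PQ}$ has mean $\Sigma_{PQ}$ and is a sum of at most $n$ independent terms of size $O(L)$, one for each region. By Hoeffding's inequality,
\[
\max_{P,Q}|\Sigma^{\mathbf a}_{PQ}-\Sigma_{PQ}|\le\eps^2n
\]
except with probability $2N^2e^{-c'n}$, for some $c'>0$. We condition on such an $\mathbf a$ for the rest of the proof.

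\medskip
\noindent\underline{Step 3:} A random covariance matrix.

Number the precincts $1,\dots,nm$, and let $(\xi_i')$ be an independent copy of $(\xi_i)$. For a function $Y$ of the noise, let $\Delta_iY$ be $Y$ minus its value when $\xi_i$ is replaced by $\xi_i'$. Put
\[
R_{i,P}=\E[\Delta_iF_P\mid\xi_1,\dots,\xi_i,\xi_i'].
\]
For every bounded $Y$,
\begin{equation}\label{eq:stein}
\E[F_PY]=\tfrac12\sum_i\E[R_{i,P}\,\Delta_iY].
\end{equation}
To see this, write $F_P=\sum_i\zeta_i$ as a sum of martingale differences, so that $R_{i,P}=\Delta_i\zeta_i$. Exchanging $\xi_i$ and $\xi_i'$ gives $\E[\Delta_i\zeta_i\,\Delta_iY]=2\E[Y\Delta_i\zeta_i]$. This equals $2\E[Y\zeta_i]$, because the resampled $\zeta_i$ averages to zero over $\xi_i'$.

Define $\Gamma_{PQ}=\frac12\sum_iR_{i,P}\,\Delta_iF_Q$. By \eqref{eq:stein}, $\E\Gamma_{PQ}=\Sigma^{\mathbf a}_{PQ}$. Both $\Delta_iF_P$ and $R_{i,P}$ are $O(m^{-1/2})$.

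Suppose that we change the pair $(\xi_l,\xi_l')$. The term $i=l$ of $\Gamma_{PQ}$ changes by $O(1/m)$. For $i\ne l$, the quantities $\Delta_iF_P$ and $R_{i,P}$ are unchanged unless $i$ and $l$ share a district of $P$. In that case they change by $O(1/m)$, since $\tilde f''$ is bounded. So at most $2m$ further terms change, each by $O(m^{-3/2})$, and $\Gamma_{PQ}$ changes by $O(m^{-1/2})$ in total.

There are $nm$ pairs, so by McDiarmid's inequality $\Gamma_{PQ}-\E\Gamma_{PQ}$ is subgaussian with variance parameter $O(n)$. Therefore
\begin{equation}\label{eq:Gamma}
\E\max_{P,Q}|\Gamma_{PQ}-\Sigma_{PQ}|\le O(\Lambda)+\eps^2n .
\end{equation}

\noindent\underline{Step 4:} Interpolation.

Let $\lambda=\ell/\eps\le1$ and $\Psi(x)=\lambda^{-1}\log\sum_Pe^{\lambda x_P}$. Then
\[
0\le\Psi(x)-\max_Px_P\le\lambda^{-1}\log N=\eps\Lambda .
\]
The weights $q_P=\partial_P\Psi$ are positive and sum to 1, and $\sum_{P,Q}|\partial_Qq_P|\le2\lambda$. The second derivative of $q_P$ in a direction $y$ has absolute value at most $4\lambda^2\|y\|_\infty^2q_P$. Also $q_P(x+y)\le e^{2\lambda\|y\|_\infty}q_P(x)$.

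For $0<v<1$, evaluate these functions at $x=\sqrt v\,F+\sqrt{1-v}\,G$. Taylor's theorem gives
\[
\Delta_iq_P=\sqrt v\sum_Q\partial_Qq_P\,\Delta_iF_Q+O(v\lambda^2m^{-1}q_P).
\]
In the following computation we apply \eqref{eq:stein} to the terms containing $F$, and Gaussian integration by parts to those containing $G$:
\begin{align*}
\frac{d}{dv}\E\Psi(x)&=\sum_P\Big(\frac{\E[F_Pq_P]}{2\sqrt v}-\frac{\E[G_Pq_P]}{2\sqrt{1-v}}\Big)\\
&=\frac12\sum_{P,Q}\E\big[(\Gamma_{PQ}-\Sigma_{PQ})\,\partial_Qq_P\big]+O(nm\cdot m^{-1/2}\cdot\lambda^2m^{-1}).
\end{align*}
The error term uses $\sum_Pq_P=1$. By \eqref{eq:Gamma}, the derivative has absolute value at most
\[
\lambda\eps^2n+O(\lambda\Lambda+n\lambda^2)=\eps\Lambda+O\big(\ell(\eps^{-1}+\eps^{-2})\big)\Lambda\le2\eps\Lambda
\]
for small $\ell$. Integrating over $v$ gives $|\E\max F_P-\E\max G_P|\le3\eps\Lambda$.

Finally, changing one $\xi_i$ changes $\max F_P$ by $O(m^{-1/2})$. By McDiarmid's inequality, $\max F_P$ is within $\eps\Lambda$ of its mean except with probability $2e^{-c'\eps^2\Lambda^2/n}=2N^{-c'\eps^2}$.
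\end{proof}

We can now pass from pairs of plans to the best plan. The idea is that adding a small multiple of a negatively correlated score shrinks every increment of the seat count, and so lowers the maximum. That can only happen if the score is negative at the maximizer.

\begin{Lemma}\label{lem:select}
Let $g=b_1\one_t+b_2\one_u$ with $|b_1|+|b_2|\le1$, and fix $0<\kappa\le1$. Suppose that for all distinct $P,Q$ on the menu,
\[
\Cov\big(T_P(t)-T_Q(t),\,F_P[g]-F_Q[g]\big)\le-\kappa n .
\]
Let $\eps=c_*\kappa^3/20$. With high probability, every $P$ with $T_P(t)\ge\max_QT_Q(t)-\eps\Lambda$ satisfies
\[
T_P(t)\ge7\eps\Lambda\qquad\text{and}\qquad F_P[g]\le-7\eps\Lambda .
\]
\end{Lemma}

\begin{proof}
Let $G$ and $G'$ be centered Gaussian vectors with the covariances of $T(t)$ and $T(t)+\kappa F[g]$. The functions $\one_t$ and $g$ each take values in an interval of length 1. So $T_P(t)-T_Q(t)$ and $F_P[g]-F_Q[g]$ have variance at most $n$. For $P\ne Q$ it follows that
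\[
0\le\Var(G'_P-G'_Q)\le\Var(G_P-G_Q)-\kappa^2n\le(1-\kappa^2)\Var(G_P-G_Q).
\]
Let $E_*=\E\max G_P$. Sudakov minoration gives $E_*\ge c_*\kappa\Lambda$, and Sudakov--Fernique gives $\E\max G'_P\le(1-\kappa^2/2)E_*$.

Apply Lemma \ref{lem:compare} to $\one_t$ and to $\one_t+\kappa g$. With high probability, every $P$ as in the statement has
\[
T_P(t)\ge E_*-2\eps\Lambda,\qquad T_P(t)+\kappa F_P[g]\le(1-\kappa^2/2)E_*+\eps\Lambda .
\]
The first bound is at least $18\eps\Lambda$. Subtracting it from the second gives
\[
\kappa F_P[g]\le-\kappa^2E_*/2+3\eps\Lambda\le-7\eps\Lambda.\qedhere
\]
\end{proof}

The metrics count districts above a random level, so we need to control small changes of level.

\begin{Lemma}\label{lem:modulus}
Let $\eps>0$ and $0<\eta\le\eps^2/63$. For any $u$, with high probability, $|T_P(x)-T_P(u)|\le\eps\Lambda$ for all $P$ on the menu and all $x$ with $|x-u|\le\eta$. The constants do not depend on $u$.
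\end{Lemma}

\begin{proof}
Condition on $\mathbf a$ and fix $P$. Let $Y$ be the supremum of $|T_P(x)-T_P(u)|$ over $u\le x\le u+\eta$. Let $\nu$ be the number of districts with $u<X_D\le u+\eta$, so that $\E\nu\le\eta n$. After symmetrization with independent signs, the supremum becomes the largest absolute value of a simple random walk with $\nu$ steps. By L\'evy's inequality, for $0<\lambda\le1$,
\[
\E e^{\lambda Y}\le4\,\E e^{2\lambda^2\nu}\le4\exp\big((e^{2\lambda^2}-1)\eta n\big)\le4e^{7\lambda^2\eta n}.
\]
Taking $\lambda=3\ell/\eps$ gives $\Pr(Y>\eps\Lambda)\le4N^{-2}$. The case $x\le u$ is the same, and a union bound over $P$ finishes the proof.
\end{proof}

\subsection{The Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:pair}, Lemma \ref{lem:select} applies with $g=\one_{s_m}$ and $\kappa=\min(1,\kappa_0d)$. Take $\eps$ from that lemma, and put $\eta=\min(1,\eps^2/63)$. Call $Q$ typical if $|T_Q(t)|$ and $|T_Q(s_m)|$ are both at most $\eps\Lambda$. The following events hold with high probability.
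\begin{enumerate}
\item[(a)] The conclusions of Lemma \ref{lem:select}, and of Lemma \ref{lem:modulus} with $u=s_m$, hold.
\item[(b)] At most $N^{1-\eps^2}$ plans are not typical. By Hoeffding's inequality each plan fails to be typical with probability at most $4N^{-2\eps^2}$, and we apply Markov's inequality.
\item[(c)] $|\overline X|\le\eps\ell\le\eta/2$. This follows from Bernstein's inequality for the regional effects, whose weights in $\overline X$ are at most $L/n$, and Hoeffding's inequality for the local noise.
\item[(d)] In the case of MM, the median $\med_P$ of $(X_D)_{D\in P}$ is within $\eta$ of $s_m$ for every $P$. Indeed, the number of districts above $s_m+\eta$ has mean at most $(\frac12-c_0\eta)n$. It is a sum of bounded independent terms, one per region, or one per district if $a\equiv0$. So it is less than $n/2$ except with probability $e^{-c'n}$. The same is true below $s_m-\eta$, and we take a union bound over $P$.
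\end{enumerate}
Assume these events, and take $c\le\eps$. Let $P$ and $Q$ be as in the theorem. By \eqref{eq:count}, the plan $P$ meets the condition of Lemma \ref{lem:select}, and
\[
n(S(P)-S(Q))=T_P(t)-T_Q(t)\ge6\eps\Lambda .
\]
Moreover, for all $x$ within $\eta$ of $s_m$,
\begin{equation}\label{eq:gap}
T_P(x)\le-6\eps\Lambda,\qquad |T_Q(x)|\le2\eps\Lambda .
\end{equation}
Almost surely, the values $X_D$ in each plan are distinct and differ from $\overline X$.

\medskip
\noindent\underline{Case 1:} Partisan Bias.

By \eqref{eq:count}, we have $n\,PB(P)=\mu(\overline X)+T_P(\overline X)-n/2$, and likewise for $Q$. So (c) and \eqref{eq:gap} give $PB(P)-PB(Q)\le-4\eps\ell$.

\medskip
\noindent\underline{Case 2:} Mean-Median Difference.

In each plan, exactly $\lfloor n/2\rfloor$ districts exceed the median. By \eqref{eq:count}, (d) and \eqref{eq:gap},
\[
\mu(\med_P)-\mu(\med_Q)=T_Q(\med_Q)-T_P(\med_P)\ge4\eps\Lambda .
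\]
Since $\mu$ is nonincreasing and $n$-Lipschitz, $\med_P\le\med_Q-4\eps\ell$. As $MM(P)/\sigma=\med_P-\overline X$, this proves \eqref{eq:main}.

\medskip
Finally, suppose that $\xi$ and $a$ are symmetric. Then $s_m=0$ for both metrics, and $\E\mu(0)=n/2$. By Hoeffding's inequality, $|\mu(0)-n/2|\le\eps\Lambda$ with high probability. By (c), $|\mu(\overline X)-\mu(0)|\le\eps\Lambda$. Hence $n\,PB(P)\le-4\eps\Lambda<0$. Fewer than half of the districts of $P$ then lie above $\overline X$, and none equals it, so $MM(P)<0$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
As $\rho\to0$, the ratio $\psi^\infty_{\one_t,\one_0}(\rho)/\rho$ tends to $J(0)-k(0)$. This is the number $H(0)$ of \eqref{eq:H0} with $z=|t|<z^*$, so it is positive. Choose $\rho_0$ so that the ratio is at least $H(0)/2$ on $(0,\rho_0]$. For large $m$, the first part of Lemma \ref{lem:clt} gives $\psi_{\one_t,\one_{s_m}}(\rho)\ge H(0)\rho/4$ for $\rho\le\rho_0$.

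By Lemma \ref{lem:overlap}, the covariance in \eqref{eq:pair} is now at least $H(0)n/2$. We apply Lemma \ref{lem:select} with $g=-\one_{s_m}$. The rest of the preceding proof goes through, with the first bound in \eqref{eq:gap} replaced by $T_P(x)\ge6\eps\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ensemble}]
Let $c'$ be the constant of Theorem \ref{thm:main}. Attach an independent uniform tie-breaker to each sampled plan, so that the top set has mass exactly $1/N$. Call $P$ \emph{bad} if
\[
\Pi\{Q:M(Q)\le M(P)\}>N^{-c'}+N^{-1/3}.
\]
Let $q$ be the fraction of the top set that is bad. It is a function of the votes, and we must bound $\E q$.

Draw $N$ independent plans from $\Pi$, independently of the votes. Consider the event that exactly one of them lies in the top set and that this one is bad. Its probability is $(1-1/N)^{N-1}\E q\ge\E q/e$. On this event, a bad plan maximizes seats among the samples.

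The samples form a $d$-separated menu except with probability $1/N$. Given such a menu, the conclusion of Theorem \ref{thm:main} fails with probability at most $N^{-c'}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the empirical distribution function of $M$ is uniformly within $N^{-1/3}$ of its distribution function under $\Pi$, except with probability $2e^{-2N^{1/3}}$. Outside these three exceptions, no seat maximizer is bad. Thus
\[
\E q\le e\big(N^{-1}+N^{-c'}+2e^{-2N^{1/3}}\big),
\]
which proves the first claim with a smaller constant $c$.

For the second claim, fix $P$. Each district of $P$ that is not a district of $Q$ contributes at least $1/m$ to $n\,d(P,Q)$. So if $d(P,Q)<d$, at most $dmn$ districts change. A partition into connected parts is determined by its set of uncut edges. The number of such $Q$ is therefore at most
\[
\sum_{i\le dmn}\binom ni2^{\Delta mi}\le e^{\omega n/2}
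\]
when $d$ is small in terms of $m$, $\Delta$ and $\omega$. Their total probability is at most $e^{-\omega n/2}\le N^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
After a uniform swing from $\overline V$ to $1-\overline V$, party $A$ wins $D$ exactly when $X_D>2\overline X-t$. So $n\beta_P(\overline V)$ equals
\[
\tfrac12\big(T_P(t)+T_P(2\overline X-t)\big)
\]
plus a term that does not depend on $P$.

Let $g=\frac12(\one_t+\one_{-t})$. Away from the jumps, $g-\frac12$ is odd and $\one_t-g$ is even. The law of $(a,Z,Z_\rho)$ is invariant under negation, so $C^\infty_{\one_t-g,\,g}=0$. Expanding $g(a+\cdot)$ in Hermite polynomials and averaging over $a$ gives $C^\infty_{g,g}(\rho)=\sum_{j\ge1}v_j\rho^j$ with all $v_j\ge0$. Since $g$ is not affine, $v=\sum_{j\ge2}v_j$ is positive. Hence
\[
\psi^\infty_{\one_t,g}(\rho)=\sum_{j\ge2}v_j(\rho-\rho^j)\ge v\rho(1-\rho).
\]
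Apply Lemma \ref{lem:overlap}, and the first part of Lemma \ref{lem:clt} with $u=t$ and $u=-t$. For $m$ large in terms of $d$, they give
\[
\Cov\big(T_P(t)-T_Q(t),\,F_P[g]-F_Q[g]\big)\ge vdn
\]
for all distinct $P,Q$ on the menu.

Now apply Lemma \ref{lem:select} to $-g$, and Lemma \ref{lem:modulus} with $u=-t$. Call $Q$ typical if $|T_Q(\pm t)|\le\eps\Lambda$. Events (b) and (c) in the proof of Theorem \ref{thm:main} hold as before. With high probability, every near-optimal $P$ and typical $Q$ then satisfy $S(P)-S(Q)\ge6\eps\ell$ and
\[
n\big(\beta_P(\overline V)-\beta_Q(\overline V)\big)\ge F_P[g]-F_Q[g]-\eps\Lambda\ge5\eps\Lambda .\qedhere
\]
\end{proof}

\end{document}
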